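# Attainable accuracy of scaling-and-squaring methods for the inverses of matrix φ-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling-and-squaring method of Aceto and Gemignani obtains $\psi_\ell(A)=\varphi_\ell(A)^{-1}$ as the limit of a Newton–Schulz iteration applied to a stored approximation of $\varphi_\ell(A)$. We determine how accurate such a limit can be. Let $\ell\ge2$ be fixed, let $u$ be the unit roundoff, and let $A\in\mathbb R^{n\times n}$ be dissipative in the $\infty$-norm. We show that the relative condition number of $\psi_\ell$ at $A$ is at most $33$. Nevertheless, in the worst case over $\|A\|\le R$, with $R$ large and $u$ small, the best approximation of $\psi_\ell(A)$ by the exact inverse of a floating-point matrix has relative error of order $\min\{uR,\sqrt u\}$. We then give a modified method with relative error $O(nu)$, provided that $nu(1+\|A\|)$ is small. For $\ell\ge3$ its backward error is $O(nu(1+\|A\|))$. These two bounds extend to matrices with $\sup_{t\ge0}\|e^{tA}\|\le K$, with constants polynomial in $K$. For $\ell=2$ and $K=\sqrt2$, no algorithm is backward stable.

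## 1 Introduction

Exponential integrators for stiff differential systems are built from the entire functions
$$
\varphi_0(z)=e^z,\qquad \varphi_\ell(z)=\frac1{(\ell-1)!}\int_0^1e^{tz}(1-t)^{\ell-1}\,dt,\quad \ell\ge1 .
$$
Their reciprocals $\psi_\ell=1/\varphi_\ell$ occur in inverse and non-local problems. For instance, if $y'=Ay+t^{\ell-1}b/(\ell-1)!$ and $y(0)=0$, then the source is recovered from the final state as $b=\psi_\ell(A)y(1)$.

The matrices $\varphi_\ell(A)$ can be computed by the scaling and modified squaring method of Skaflestad and Wright [11]. Al-Mohy and Liu [2] refined this method and bounded its backward truncation error. For the inverses, Boito, Eidelman and Gemignani [4] constructed rational approximations of $\psi_1$, and Gemignani [6] used Newton's iteration to pass from $\psi_\ell$ to $\psi_{\ell+1}$. Aceto and Gemignani [1] compute $\psi_\ell(2B)$ by applying the Newton–Schulz iteration
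$$
X_{k+1}=2X_k-X_kMX_k
$$
to $M\approx\varphi_\ell(2B)$, starting from $\psi_\ell(B)$, at every squaring step. In their experiments the iteration stagnates at a level which they relate to condition estimates for the matrices being inverted.

In this paper we ask how far the accuracy of this approach can be improved for $\ell\ge2$. We describe the results here for matrices that are *dissipative* in the $\infty$-norm, that is,
$$
a_{ii}+\sum_{j\ne i}|a_{ij}|\le0\quad\text{for all } i .
$$
This class contains the heat-equation matrix tested in [1].

We first show that the problem is well conditioned: its relative condition number is at most $33$, whatever $n$, $\|A\|$ and $\ell$. The final iteration in [1], however, aims at the inverse of a floating-point matrix. Our main lower bound shows that, in the worst case for large $\|A\|$, *every* such inverse has relative error at least of order $\min\{u\|A\|,\sqrt u\}$. This order is sharp. Thus no better Padé approximant, starting guess or stopping rule can correct the limit of the iteration. The loss also occurs for the discrete heat equation, for a positive proportion of diffusion coefficients, when $n$ is large and at most a small multiple of $u^{-1/4}$.

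The loss disappears if the linear part of $\psi_\ell$ is split off before anything is inverted. The resulting method needs six Newton–Schulz steps in total in double precision. As long as $nu(1+\|A\|)$ is small, its relative error is $O(nu)$, and for $\ell\ge3$ its output is exactly $\psi_\ell(A+Z)$ with $\|Z\|=O(nu(1+\|A\|))$. Both bounds are proved for the larger class of matrices with bounded exponential, and on that class the restriction $\ell\ge3$ is necessary for any algorithm. We know of no earlier condition estimate or rounding error analysis of this kind for $\psi_\ell$.

Several of our tools are classical. Integration by parts reduces inverse source problems to equations of the second kind [10]. Representation by measures and renorming belong to semigroup theory [8, 9]. It is also well known that an ill-conditioned intermediate step can destabilize a well-conditioned problem; see Beltrán, Noferini and Vannieuwenhoven [3] for a general theory. Our lower bound goes further in that it holds for every floating-point value of the intermediate result.

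Section 2 derives a representation of $\psi_\ell$ and the condition estimate. Section 3 proves the lower bounds. Section 4 presents the modified method and its error analysis. Section 5 gives a numerical illustration, and Section 6 concludes.

Throughout, $\ell\ge2$ and $\|\cdot\|$ is the $\infty$-norm. The letters $c,C$ denote positive constants that depend only on $\ell$ and may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The set $\mathbb F$ consists of the binary floating-point numbers with $p$ digits and unbounded exponent, $\mathrm{fl}$ is rounding to nearest, and $u=2^{-p}$. We always assume $u\le c$.

## 2 Integral representation and conditioning of $\psi_\ell$

Put $g_j=j!\,\varphi_j$. Then $g_j(z)=\int e^{tz}\,d\beta_j(t)$ for a probability measure $\beta_j$ on $[0,1]$, namely $\beta_0=\delta_1$ and $d\beta_j=j(1-t)^{j-1}dt$ for $j\ge1$. Integration by parts gives
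$$
g_{j-1}(z)=1+zg_j(z)/j,\qquad j\ge1. \tag{1}
$$
Define
$$
E=g_{\ell-1}-g_\ell,\qquad Q=(2\ell-1)g_{\ell-1}-(\ell-1)(g_{\ell-2}+g_\ell).
$$
From (1) we get $(\ell-z)g_\ell=\ell(1-E)$ and $Q=1+(\ell-1-z)E$. Consequently,
$$
\frac{\psi_\ell(z)}{(\ell-1)!}=\frac{\ell-z}{1-E(z)}=\ell-1-z+\frac{Q(z)}{1-E(z)}. \tag{2}
$$

Let $\mu_E$ and $\mu_Q$ be the measures on $[0,1]$ that represent $E$ and $Q$. The density of $\mu_E$ is the derivative of $-t(1-t)^{\ell-1}$, so its total variation is
$$
2\max_{0\le t\le1}t(1-t)^{\ell-1}\le\tfrac12 .
$$
The total variation of $\mu_Q$ is at most $3$. For $\ell=2$ this follows from $d\mu_Q=(1+2t)\,dt-d\delta_1$. For $\ell\ge3$, the measure $\mu_Q$ has mass $1$ and density
$$
(\ell-1)(1-t)^{\ell-3}(1+t-\ell t^2).
$$
Since $1+t\ge2t^2$, the negative part of this density is at most $(\ell-1)(\ell-2)(1-t)^{\ell-3}t^2$, whose integral is $2/\ell$. The total variation is therefore at most $1+4/\ell<3$.

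Now set $\mu=\sum_{k\ge0}\mu_Q*\mu_E^{*k}$. The $k$th term is supported in $[0,k+1]$ and has total variation at most $3\cdot2^{-k}$. Hence
$$
\int d|\mu|\le6,\qquad \int t\,d|\mu|\le12,\qquad \int e^{t/2}\,d|\mu|\le C. \tag{3}
$$
If $\|e^{tA}\|=O(e^{t/2})$ as $t\to\infty$, then $\sum_kE(A)^k$ converges. In this case $\varphi_\ell(A)$ is invertible, and (2) becomes
$$
\psi_\ell(A)=(\ell-1)!\Big[(\ell-1)I-A+\int_0^\infty e^{tA}\,d\mu(t)\Big]. \tag{4}
$$
If $\|e^{tA}\|=O(e^{t/4})$, this formula holds in a neighbourhood of $A$, and the Fréchet derivative of $\psi_\ell$ is
$$
L_A(Z)=(\ell-1)!\Big[-Z+\int_0^\infty\!\!\int_0^te^{\xi A}Ze^{(t-\xi)A}\,d\xi\,d\mu(t)\Big]. \tag{5}
$$

We work under the following condition.

**Assumption 2.1.** The real matrix $A$ satisfies $\|e^{tA}\|\le K$ for all $t\ge0$.

Every matrix with eigenvalues in the open left half-plane, which is the setting of [1], satisfies this for some $K$. The dissipative matrices are those for which $K=1$ is admissible. The representation (4) yields the following result.

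**Theorem 2.2.** *Let $A$ and $B$ satisfy Assumption 2.1. Then*
$$
\|\psi_\ell(A)-\psi_\ell(B)\|\le13K^2(\ell-1)!\,\|A-B\|, \tag{6}
$$
$$
K^{-1}\max\{\ell,\tfrac25\|A\|\}\le\frac{\|\psi_\ell(A)\|}{(\ell-1)!}\le\|A\|+\ell-1+6K. \tag{7}
$$
*The relative condition number $\|L_A\|\,\|A\|/\|\psi_\ell(A)\|$ is at most $33K^3$.*

*Proof.* Duhamel's formula gives $\|e^{tA}-e^{tB}\|\le K^2t\|A-B\|$. Thus (6) and the upper bound in (7) follow from (3) and (4). Likewise, (5) gives $\|L_A\|\le13K^2(\ell-1)!$.

Since $\|g_\ell(A)\|\le K$, we have $\ell!\le K\|\psi_\ell(A)\|$. Moreover, $(\ell-1)!(\ell I-A)=\psi_\ell(A)(I-E(A))$ and $\|I-E(A)\|\le3K/2$. Therefore $(\ell-1)!\|A\|\le\frac52K\|\psi_\ell(A)\|$, which proves the remaining claims. ∎

The theorem has no counterpart for $\ell=1$, because $\psi_1$ has poles on the imaginary axis.

For later use, write $f(x)=\varphi_\ell(-x)$ for $x\ge0$. By (2),
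$$
f(x)\asymp\frac1{1+x},\qquad \lim_{x\to\infty}(\ell-1)!\,xf(x)=1. \tag{8}
$$

## 3 Lower bounds for methods based on inversion

In the last squaring step of [1], the Newton–Schulz iteration is applied to a stored matrix $M\in\mathbb F^{n\times n}$. If the iteration is carried out exactly and succeeds, its limit is $M^{-1}$. The absolute and relative errors of this limit are at least
$$
\mathcal E(A)=\inf_{M\in\mathbb F^{n\times n},\ \det M\ne0}\|M^{-1}-\psi_\ell(A)\|,\qquad
\mathcal E_{\rm rel}(A)=\frac{\mathcal E(A)}{\|\psi_\ell(A)\|}.
$$
The definition does not require $M$ to be close to $\varphi_\ell(A)$. For dissipative $A$ and $B$, Theorem 2.2 gives
$$
\|\psi_\ell(A)\|\asymp1+\|A\|,\qquad |\mathcal E(A)-\mathcal E(B)|\le C\|A-B\|. \tag{9}
$$

We use two elementary facts. First, for $a>0$, every element of $\mathbb F$ of modulus at least $a$ is an integer multiple of
$$
\eta(a):=2^{\lfloor\log_2a\rfloor+1}u\asymp ua. \tag{10}
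$$

Second, let $\Phi=\varphi_\ell(A)$, $\Delta=M^{-1}-\Phi^{-1}$ and $\theta=\|\Phi\|\,\|\Delta\|$. If $\theta\le1/2$, then
$$
M-\Phi=-\Phi\Delta(I+\Phi\Delta)^{-1}\Phi,\qquad \|(I+\Phi\Delta)^{-1}\|\le2 .
$$
Reading this identity column by column gives the first inequality below. Multiplying it on both sides by a matrix $P$ that commutes with $\Phi$ gives the second:
$$
\max_{i,j}|M_{ij}-\Phi_{ij}|\le2\theta\max_{i,j}|\Phi_{ij}|,\qquad
\|P(M-\Phi)P\|\le2\|P\Phi\|^2\|\Delta\|. \tag{11}
$$
If $M^{-1}$ is accurate, the first inequality places entries of $M$ on a known grid. The second then requires certain combinations of these entries to be more accurate than the grid permits.

**Theorem 3.1.** *For $R\ge C$,*
$$
\sup\mathcal E_{\rm rel}(A)\asymp\min\{uR,\sqrt u\},
$$
*where the supremum is over dissipative floating-point matrices of any order with $\|A\|\le R$. The lower bound already holds for symmetric negative definite matrices of order two.*

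*Proof.* For the lower bound, put
$$
P=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad A(x,y)=-x(I-P)-yP,\qquad 0<x\le y .
$$
This matrix is dissipative and negative definite, and its norm is $y$. Take $x=\max\{1,\sqrt uR\}$ and $y\in[R/4,R/2]$.

The ratio $R/x=\min\{R,u^{-1/2}\}$ is large, so (8) gives $f(y)\le f(x)/2$. Hence $\Phi=f(x)(I-P)+f(y)P$ has norm $f(x)$, and its entries lie in $[f(x)/4,3f(x)/4]$. Let
$$
\eta=\eta(f(x)/8)\asymp u/x .
$$
As $y$ varies, $f(y)$ covers an interval of length at least $c/R$, by (8). Since $\eta R\le C\sqrt u$, we can choose $y$ so that
$$
\operatorname{dist}\big(f(y),\tfrac\eta2\mathbb Z\big)=\eta/4 .
$$

Let $M\in\mathbb F^{2\times2}$ be nonsingular. If $\theta>1/12$, then $\|\Delta\|\ge cx\ge cuR^2/x$. If $\theta\le1/12$, then (11) shows that all entries of $M$ are at least $f(x)/8$. They therefore lie in $\eta\mathbb Z$. We have
$$
PMP=\tfrac12(M_{11}-M_{12}-M_{21}+M_{22})P,\qquad P\Phi=P\Phi P=f(y)P,\qquad\|P\|=1 .
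$$
The second inequality in (11) gives $\eta/4\le2f(y)^2\|\Delta\|$, so again $\|\Delta\|\ge cuR^2/x$. Thus
$$
\mathcal E(A(x,y))\ge cuR^2/x=cR\min\{uR,\sqrt u\}.
$$

Rounding the entries of $A(x,y)$ produces $A(x',y')$ with $|x-x'|,|y-y'|\le uR$, so that $0<x'\le y'\le R$. By (9), this changes $\mathcal E$ by at most $CuR$. Since $R/x$ is large, the lower bound persists.

For the upper bound, let $A$ be dissipative and $r=1+\|A\|$. Take $\tau=0$ if $r\le u^{-1/2}$, and $\tau=\sqrt u\,r$ otherwise. The matrix $B=A-\tau I$ is dissipative, with $\|\varphi_\ell(B)\|\le f(\tau)$ and $\|\psi_\ell(B)\|\le Cr$. For $M=\mathrm{fl}(\varphi_\ell(B))$ we have
$$
\|\psi_\ell(B)\|\,\|M-\varphi_\ell(B)\|\le\frac{Cur}{1+\tau}\le C\sqrt u\le\frac12 .
$$
Hence $M$ is nonsingular and, by (6),
$$
\|M^{-1}-\psi_\ell(A)\|\le\frac{Cur^2}{1+\tau}+C\tau\le Cr\min\{ur,\sqrt u\}.
$$
Division by $\|\psi_\ell(A)\|\asymp r$ completes the proof. ∎

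Theorem 3.1 concerns the exact limit of the inversion. It does not exclude that rounding errors within a particular run happen to cancel the error of that limit. The next result allows arbitrary arithmetic, and instead restricts the data to the last few squaring levels.

**Theorem 3.2.** *Fix $k\ge0$, allow the constants to depend on $k$, and let $C\le R\le1/u$. Consider any map that approximates $\psi_\ell(A)$ using only the matrices*
$$
\mathrm{fl}\big(\varphi_j(A/2^i)\big),\qquad 0\le j\le\ell,\quad0\le i\le k .
$$
*Its relative error is at least $cuR$ for some dissipative, symmetric negative definite $A\in\mathbb F^{2\times2}$ with $\|A\|\le R$.*

*Proof.* Take $A=A(1,y)$ with $y\in[R/2,R]$. Before rounding, the data have entries
$$
\tfrac12\big(\varphi_j(-2^{-i})\pm\varphi_j(-2^{-i}y)\big).
$$
These are monotone in $y$, exceed $c$, and vary by at most $C/R$. By (10), their rounded values jump at most $C/(uR)$ times in total. All the data are therefore constant on a $y$-interval of length at least $cuR^2$.

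Let $\zeta\le1$ be the least power of two with $\zeta\ge uR$. The matrix $A(1,y)$ has entries in $\mathbb F$ whenever $(y-1)/2\in\zeta\mathbb Z$. As $R$ is large, the interval contains two such values with $|y-y'|\ge cuR^2$.

By (4), $\psi_\ell'(-y)\to-(\ell-1)!$ as $y\to\infty$. The two exact results thus differ by at least $cuR^2$, and both have norm at most $CR$. The map returns the same matrix for both. ∎

### 3.1 The case of the heat equation

The obstruction is also present in a standard discretization. Let $T=\operatorname{tridiag}[1,-2,1]\in\mathbb R^{n\times n}$, $N=n+1$ and $A_\sigma=\sigma N^2T$.

**Theorem 3.3.** *There is $S>1$, depending only on $\ell$, with the following property. If $C\le n\le cu^{-1/4}$, then*
$$
\mathcal E_{\rm rel}(A_\sigma)\ge cu\|A_\sigma\|
$$
*for all $\sigma$ in a subset of $[1,S]$ of measure at least $c$. The same holds with $\mathrm{fl}(A_\sigma)$ in place of $A_\sigma$.*

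*Proof.* We start with entrywise estimates. With $\nu_k=4N^2\sin^2\frac{k\pi}{2N}\in[4k^2,\pi^2k^2]$, every entire function $F$ satisfies
$$
F(A_\sigma)_{ij}=\frac2N\sum_{k=1}^nF(-\sigma\nu_k)\sin\frac{ik\pi}N\sin\frac{jk\pi}N .
$$
For $m\ge0$ and $x>0$ we have $0<\varphi_m(-x)\le1/x$ and $0<\varphi_m'(-x)\le1/x^2$. Hence, for $\sigma\ge1$,
$$
|\varphi_m(A_\sigma)_{ij}|\le\frac1{\sigma N},\qquad |\partial_\sigma\varphi_m(A_\sigma)_{ij}|\le\frac1N. \tag{12}
$$

Call an entry *central* if both its indices lie in $[N/4,3N/4]$. For $t\sigma\ge1/2$, the central entries of $e^{tA_\sigma}$ are at least
$$
\frac2Ne^{-t\sigma\nu_1}\Big(\frac12-\sum_{k\ge2}e^{-(4k^2-\pi^2)/2}\Big)\ge\frac{e^{-\pi^2t\sigma}}{2N}.
$$
The matrix $e^{tA_\sigma}$ is entrywise nonnegative for all $t\ge0$. Integrating against $\beta_m$, we obtain for central entries
$$
\varphi_m(A_\sigma)_{ij}\ge ce^{-\pi^2\sigma}/N,\qquad0\le m\le\ell,\quad\sigma\ge1. \tag{13}
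$$

Fix $i=\lfloor N/2\rfloor$ and let
$$
\mathcal J=\{j:\ N/4+1\le j\le3N/4-1,\ |j-i|\ge2\}.
$$
This set has at least $N/4$ elements. Write $\Phi=\varphi_\ell(A_\sigma)$. The function $z^2\varphi_\ell(z)$ differs from $\varphi_{\ell-2}(z)$ by a polynomial of degree one. For $j\in\mathcal J$ it follows that
$$
(T\Phi T)_{ij}=N^{-5}h_j(\sigma),\qquad h_j(\sigma):=N\sigma^{-2}\varphi_{\ell-2}(A_\sigma)_{ij}.
$$
By (12) and (13), we have $|h_j'|\le3$, $h_j(\sigma)\le\sigma^{-3}$, and $h_j(1)\ge b$ for some $b=b(\ell)\in(0,1]$. Set $S=(2/b)^{1/3}$. Then $h_j([1,S])\supset[b/2,b]$.

By (13), there is $a=a(\ell)\in(0,1/2]$ such that the central entries of $\Phi$ are at least $2a/N$ for all $\sigma\in[1,S]$. Put
$$
\eta=\eta(a/N)\asymp u/N,\qquad\eta'=N^5\eta .
$$
The hypothesis on $n$ ensures $\eta'\le b/4$. The points of $[b/2,b]$ at distance at least $\eta'/4$ from $\eta'\mathbb Z$ then form a set of measure at least $b/8$. Since $|h_j'|\le3$, its preimage under $h_j$ in $[1,S]$ has measure at least $b/24$. Consequently,
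$$
H(\sigma):=\sum_{j\in\mathcal J}\operatorname{dist}\big((T\Phi T)_{ij},\eta\mathbb Z\big)
$$
satisfies $\int_1^SH\,d\sigma\ge cu$. Also $0\le H\le N\eta\le Cu$. Therefore $H\ge cu$ on a set of measure at least $c$.

Take $\sigma$ in this set and a nonsingular $M\in\mathbb F^{n\times n}$. If $\theta>a/2$, then $\|\Delta\|\ge c\ge cuN^4$, because $\|\Phi\|\le1$.

If $\theta\le a/2$, then (11) and (12) show that the central entries of $M$ are at least $a/N$. Thus $(TMT)_{ij}\in\eta\mathbb Z$ for $j\in\mathcal J$. By (1), $\|A_\sigma\Phi\|\le2$, so (11) with $P=T$ gives
$$
cu\le H(\sigma)\le\|T(M-\Phi)T\|\le8N^{-4}\|\Delta\| .
$$

In both cases $\|\Delta\|\ge cuN^4$, while $\|\psi_\ell(A_\sigma)\|\asymp\|A_\sigma\|\asymp N^2$. This proves the first claim. Finally, $\mathrm{fl}(A_\sigma)=\mathrm{fl}(\sigma N^2)T$ is dissipative. By (9), passing to it changes $\mathcal E$ by at most $CuN^2$, which is negligible for $n\ge C$. ∎

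## 4 A stable scaling-and-squaring method

Formula (2) offers a way around these lower bounds. The method has three components:

- the squaring recurrence of [11], written for $g_0,\dots,g_\ell$;
- the Newton–Schulz iteration for $I-E(A)$, whose condition number is at most $3$ when $A$ is dissipative;
- the addition of the term $(\ell-1)I-A$ at the very end.

The last component ensures that the errors of the squaring phase are never multiplied by $A$.

> **Algorithm 1.** Given $A\in\mathbb F^{n\times n}$ and $\ell\ge2$, return $\widehat\Psi\approx\psi_\ell(A)$.
>
> 1. Choose integers $s,d\ge0$ with $\|A\|\le2^s\le4(1+\|A\|)$ and $2^d/d!\le u$. Set $B=A/2^s$.
> 2. Set $G_{\ell+d}=I$. For $j=\ell+d,\dots,1$, set $G_{j-1}=I+BG_j/j$.
> 3. Repeat $s$ times, simultaneously for $0\le j\le\ell$:
> $$G_j\leftarrow2^{-j}\Big(G_0G_j+\sum_{i=1}^j\binom jiG_i\Big).$$
> 4. Set $W=I-G_{\ell-1}+G_\ell$ and $V=(2\ell-1)G_{\ell-1}-(\ell-1)(G_{\ell-2}+G_\ell)$.
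> 5. Set $X=I$. Repeat $\lceil\log_2p\rceil$ times: $X\leftarrow2X-XWX$.
> 6. Return $\widehat\Psi=(\ell-1)!\,\big((\ell-1)I-A+VX\big)$.

Step 5 takes six iterations in double precision, whereas [1] runs a complete iteration at each squaring level. Step 2 uses Taylor polynomials for simplicity. Padé approximants can replace them whenever they achieve the accuracy established for Step 2 below.

### 4.1 Forward error analysis

We assume that sums and scalar multiples have entrywise relative errors $O(u)$, and that a computed product $XY$ has error at most $\gamma\|X\|\|Y\|$, where $\gamma\ge u$. One may take $\gamma=nu/(1-nu)$ for conventional multiplication, and $\gamma=O(u\log2n)$ with pairwise summation [7, Chapter 3].

**Theorem 4.1.** *Let $A\in\mathbb F^{n\times n}$ satisfy Assumption 2.1, and suppose that $K^3\gamma(1+\|A\|)\le c$. Then Algorithm 1, run in floating-point arithmetic, satisfies*
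$$
\|\widehat\Psi-\psi_\ell(A)\|\le CK^4\gamma(1+\|A\|),\qquad
\frac{\|\widehat\Psi-\psi_\ell(A)\|}{\|\psi_\ell(A)\|}\le CK^5\gamma .
$$

*Proof.* Put $r=1+\|A\|$ and $\omega=K^3\gamma$. Let $\|\cdot\|_A$ be the matrix norm induced by the vector norm $\sup_{t\ge0}\|e^{tA}x\|$. Then
$$
K^{-1}\|X\|\le\|X\|_A\le K\|X\|,\qquad\|e^{tA}\|_A\le1,\qquad\|A\|_A\le\|A\|.
$$
In this norm a computed product has error at most $\omega\|X\|_A\|Y\|_A$. Sums and scalar multiples have relative error at most $C\omega$.

*Step 2.* Let $e_j=\|G_j-g_j(B)\|$. Since $\|B\|\le1$, we have $\|g_j(B)\|\le3$ and $e_{\ell+d}\le2$. By (1),
$$
e_{j-1}\le2e_j/j+C\gamma .
$$
The choice of $d$ and the convergence of $\sum2^k/k!$ give $e_j\le C\gamma$ for $0\le j\le\ell$.

*Step 3.* The exact recurrence maps the matrices $g_j(2^iB)$ to $g_j(2^{i+1}B)$ [11], and all of these have $\|\cdot\|_A$-norm at most $1$. Let $\epsilon_i$ be the largest error in this norm after $i$ sweeps. Then $\epsilon_0\le C\omega$ and, while $\epsilon_i\le1$,
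$$
\epsilon_{i+1}\le\max_j2^{-j}\big(2\epsilon_i+\epsilon_i^2+(2^j-1)\epsilon_i\big)+C\omega\le2\epsilon_i+\epsilon_i^2+C\omega .
$$
Hence $1+\epsilon_{i+1}\le(1+\epsilon_i)^2(1+C\omega)$, and so $\log(1+\epsilon_i)\le C2^i\omega$. Since $\omega r\le c$, the condition $\epsilon_i\le1$ holds throughout, and $\epsilon_s\le C\omega r$.

*Step 4.* The matrices $W$ and $V$ differ from $I-E(A)$ and $Q(A)$ by at most $C\omega r$ in $\|\cdot\|_A$. By Section 2, $\|E(A)\|_A\le1/2$ and $\|Q(A)\|_A\le3$. In particular, $\|W\|_A\le2$ and $\|W^{-1}\|_A\le3$.

*Step 5.* Let $\rho_k=\|I-X_kW\|_A$ for the computed iterates. While $\rho_k\le1$, we have $\|X_k\|_A\le6$, so one iteration commits an error of at most $C\omega$. For a suitable $\epsilon=C\omega r\le1/16$ we thus have
$$
\rho_0\le\tfrac12+\epsilon,\qquad\rho_{k+1}\le\rho_k^2+\epsilon .
$$
This gives $\rho_1\le\frac14+4\epsilon$ and, by induction, $\rho_k\le2^{-2^k}+4\epsilon$ for $k\ge1$. The final residual is at most $u+4\epsilon$. Hence $\|X-(I-E(A))^{-1}\|_A\le C\omega r$.

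*Step 6.* The computed product $VX$ differs from $Q(A)(I-E(A))^{-1}$ by at most $C\omega r$. The remaining operations involve matrices of norm at most $Cr$. By (2),
$$
\|\widehat\Psi-\psi_\ell(A)\|_A\le C\omega r. \tag{14}
$$
The equivalence of the norms gives the first bound, and (7) gives the second. ∎

If the smallness hypothesis fails, (3) and (4) show that the matrix $(\ell-1)!((\ell-1)I-A)$ already satisfies both bounds.

For the matrices of order two in Theorem 3.1, with $R\le c/u$, Algorithm 1 has relative error $O(u)$. For the rounded matrices of Theorem 3.3 it has relative error $O(u\log n)$ with pairwise summation, whereas every inverse of a floating-point matrix has relative error at least $cun^2$.

### 4.2 Backward error analysis for $\ell\ge3$

To convert (14) into a backward error, we need a bound for $L_A^{-1}$ that is independent of $n$ and $\|A\|$. We begin with a scalar result.

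**Lemma 4.2.** *For $\ell\ge3$, the function $\psi_\ell$ is injective on $\{\operatorname{Re}z\le0\}$, and $\psi_\ell'$ has no zero there.*

*Proof.* By Section 2, $g_\ell$ has no zero in this half-plane, so it suffices to prove the statement for $g_\ell$. For $y>0$,
$$
g_3(\mathrm iy)=\frac{6(y-\sin y)}{y^3}+\mathrm i\,\frac{6(\cos y-1+y^2/2)}{y^3}.
$$
The imaginary part is positive. The derivative of the real part is
$$
-\frac{6(2+\cos y)}{y^4}\Big(y-\frac{3\sin y}{2+\cos y}\Big).
$$
The last factor vanishes at $0$ and has derivative $(1-\cos y)^2/(2+\cos y)^2$. It is therefore positive, which is the classical Cusa–Huygens inequality.

For $\ell\ge4$, comparison of Taylor coefficients gives
$$
g_\ell(z)=\frac{\ell!}{3!\,(\ell-4)!}\int_0^1g_3(\xi z)\,\xi^3(1-\xi)^{\ell-4}\,d\xi .
$$
Hence, for all $\ell\ge3$ and $y>0$,
$$
\operatorname{Im}g_\ell(\mathrm iy)>0,\qquad\frac d{dy}\operatorname{Re}g_\ell(\mathrm iy)<0. \tag{15}
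$$

By (1), $g_\ell(z)\to0$ as $z\to\infty$ in the closed half-plane. Together with conjugate symmetry, (15) shows that $g_\ell$ maps $\mathrm i\mathbb R\cup\{\infty\}$ bijectively onto a Jordan curve. By the argument principle, it maps the open half-plane conformally onto the interior of that curve. On the imaginary axis, the derivative is nonzero by (15) and because $g_\ell'(0)=1/(\ell+1)$. ∎

We also use Wiener's lemma for the convolution algebra $\mathcal W=\mathbb C\delta_0\oplus L^1([0,\infty)^2)$, a standard consequence of Gelfand theory [5]. It states that $a\delta_0+h$ is invertible in $\mathcal W$ if $a\ne0$ and
$$
a+\iint h(\xi,t)e^{\xi z+tw}\,d\xi\,dt\ne0\qquad\text{whenever }\operatorname{Re}z,\operatorname{Re}w\le0 .
$$

**Theorem 4.3.** *Let $\ell\ge3$, let $A\in\mathbb F^{n\times n}$ satisfy Assumption 2.1, and suppose that $K^3\gamma(1+\|A\|)\le c$. Then the computed output of Algorithm 1 satisfies*
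$$
\widehat\Psi=\psi_\ell(A+Z),\qquad\|Z\|\le CK^4\gamma(1+\|A\|),
$$
*for some real matrix $Z$.*

*Proof.* For $\ell\ge3$ the measure $\mu$ has a density $v$. By (3), $\kappa=-\delta_0+v(\xi+t)$ belongs to $\mathcal W$. By (4), its transform is
$$
\frac{\psi_\ell(z)-\psi_\ell(w)}{(\ell-1)!\,(z-w)},
$$
interpreted as a derivative when $z=w$. By Lemma 4.2, this does not vanish for $\operatorname{Re}z,\operatorname{Re}w\le0$. Thus $\kappa$ has an inverse in $\mathcal W$, which is real and depends only on $\ell$.

Associate with each real $\nu\in\mathcal W$ the operator
$$
Z\mapsto\iint e^{\xi A}Ze^{tA}\,d\nu(\xi,t).
$$
Convolution corresponds to composition, and the operator norm with respect to $\|\cdot\|_A$ is at most the total variation of $\nu$. By (5), $\kappa$ corresponds to $L_A/(\ell-1)!$. Therefore $\|L_A^{-1}\|_A\le C$.

For $\|Z\|_A\le1/4$, Duhamel's formula gives
$$
\|e^{t(A+Z)}\|_A\le e^{t/4},\qquad\|e^{t(A+Z)}-e^{tA}\|_A\le te^{t/4}\|Z\|_A .
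$$
Together with (3) and (5), this yields $\|L_{A+Z}-L_A\|_A\le C\|Z\|_A$. Hence the map
$$
\Gamma(Z)=Z-L_A^{-1}\big(\psi_\ell(A+Z)-\widehat\Psi\big)
$$
has Lipschitz constant at most $1/2$ on a ball $\|Z\|_A\le c_0$, where $c_0$ depends only on $\ell$.

By (14), $\|\Gamma(0)\|_A\le C\omega r\le c_0/2$. So $\Gamma$ maps the ball into itself and has a fixed point with $\|Z\|_A\le2\|\Gamma(0)\|_A$. Since $\|Z\|\le K\|Z\|_A$, the theorem follows. ∎

### 4.3 The case $\ell=2$

For $\psi_2$, the main test function of [1], no algorithm can satisfy the conclusion of Theorem 4.3.

**Theorem 4.4.** *For infinitely many precisions $p$ there is a normal matrix $A\in\mathbb F^{2\times2}$, with eigenvalues in the open left half-plane, $\|A\|\le10$ and $\sup_{t\ge0}\|e^{tA}\|\le\sqrt2$, such that*
$$
\psi_2(A+Z)\in\mathbb F^{2\times2}\quad\Longrightarrow\quad\|Z\|\ge c\sqrt u .
$$

*Proof.* Let $y_*=8.98\ldots$ be the least positive solution of $\tan(y/2)=y/2$. At $z=\pm\mathrm iy_*$ we have $e^z=(2+z)/(2-z)$. Consequently,
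$$
\varphi_2'(z)=\frac{(z-2)e^z+z+2}{z^3}=0,\qquad\psi_2(z)=2-z .
$$
Put
$$
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad A_*=y_*J,\qquad\Lambda(X)=-\tfrac12\operatorname{tr}(JX)=\tfrac12(X_{12}-X_{21}).
$$
Then $\psi_2(A_*)=2I-y_*J$ and $\psi_2'(A_*)=0$. Since $J$ commutes with $A_*$, formula (5) gives
$$
\operatorname{tr}(JL_{A_*}(Y))=\operatorname{tr}(J\psi_2'(A_*)Y)=0
$$
for every $Y$. Thus, for $\|Y\|\le c$,
$$
|\Lambda(\psi_2(A_*+Y))+y_*|\le C\|Y\|^2. \tag{16}
$$
For such $Y$, the off-diagonal entries of $\psi_2(A_*+Y)$ exceed $8$ in modulus. If they lie in $\mathbb F$, then (10) gives $\Lambda(\psi_2(A_*+Y))\in8u\mathbb Z$.

By Lambert's theorem, the tangent of a nonzero rational number is irrational. Hence $y_*$ is irrational. Doubling a number doubles its distance from $\mathbb Z$ as long as that distance is below $1/4$. It follows that, for infinitely many $p$,
$$
\operatorname{dist}(y_*,8u\mathbb Z)=8u\operatorname{dist}(2^{p-3}y_*,\mathbb Z)\ge2u .
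$$

For these $p$, take $A=\mathrm{fl}(y_*)J-uI$. Then $e^{tA}$ is a damped rotation, so $A$ has the stated properties, and $\|A-A_*\|\le10u$. If $\psi_2(A+Z)\in\mathbb F^{2\times2}$, then either $\|Z\|\ge c$, or (16) gives $2u\le C(\|Z\|+10u)^2$. In both cases $\|Z\|\ge c\sqrt u$. ∎

## 5 Numerical illustration

The constants above are not optimized, so we illustrate the size of the effect with a closed-form example. No machine experiments are reported.

Take $\ell=2$, $n=1024$ and $A=N^2T/4$. This is the first test matrix of [1] without its diagonal scaling. Its extreme eigenvalues are $\lambda_1\approx-2.467$ and $\lambda_n\approx-1.05\cdot10^6$, and
$$
\chi:=\varphi_2(\lambda_1)/\varphi_2(\lambda_n)\approx2.7\cdot10^5 .
$$

Let $D=\operatorname{diag}((-1)^i)$ and $\Phi=\varphi_2(A)$. The matrix $M=\Phi+uD\Phi D$ changes each entry of $\Phi$ by the relative amount $u$. Up to sign, $D$ exchanges the two extreme eigenvectors of $A$. The eigenvector for $\lambda_n$ is therefore an eigenvector of $M$, with eigenvalue $\varphi_2(\lambda_n)(1+u\chi)$. Hence
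$$
\|M^{-1}-\psi_2(A)\|\ge\psi_2(\lambda_n)\frac{u\chi}{1+u\chi}.
$$

The corresponding relative error is about $3\cdot10^{-11}$ in double precision and $1.6\cdot10^{-2}$ in single precision. By Theorem 2.2, a relative perturbation of size $u$ in $A$ itself causes, to first order, a relative change of at most $33u$. This is about $4\cdot10^{-15}$ and $2\cdot10^{-6}$, respectively.

## 6 Conclusions

For $\ell\ge2$ and dissipative $A$, the evaluation of $\psi_\ell(A)$ is uniformly well conditioned. Yet for large $\|A\|$, the best worst-case relative accuracy of the exact inverse of a floating-point matrix is of order $\min\{u\|A\|,\sqrt u\}$. Splitting off the linear part of $\psi_\ell$ removes this loss. Under the hypotheses of Section 4, the modified method is forward stable for $\ell\ge2$ and backward stable for $\ell\ge3$, and the latter range cannot be enlarged.

Two questions remain open: the sharp dependence of the error bounds on $K$, and the case $\ell=1$, which requires an assumption that keeps the spectrum away from the poles of $\psi_1$.

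## References

1. L. Aceto, L. Gemignani, *Scaling-and-squaring method for computing the inverses of matrix φ-functions*, arXiv:2501.10028 (2025).
2. A. H. Al-Mohy, X. Liu, *Computing matrix φ-functions arising in exponential integrators*, arXiv:2506.01193 (2025).
3. C. Beltrán, V. Noferini, N. Vannieuwenhoven, *When can forward stable algorithms be composed stably?*, arXiv:2109.10610.
4. P. Boito, Y. Eidelman, L. Gemignani, *Computing the reciprocal of a φ-function by rational approximation*, arXiv:1801.04573.
5. I. M. Gelfand, D. A. Raikov, G. E. Shilov, *Commutative Normed Rings*, Chelsea, 1964.
6. L. Gemignani, *Efficient inversion of matrix φ-functions of low order*, Appl. Numer. Math. 192 (2023).
7. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.
8. E. Hille, R. S. Phillips, *Functional Analysis and Semi-Groups*, American Mathematical Society, 1957.
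9. A. Pazy, *Semigroups of Linear Operators and Applications to Partial Differential Equations*, Springer, 1983.
10. A. I. Prilepko, D. G. Orlovsky, I. A. Vasin, *Methods for Solving Inverse Problems in Mathematical Physics*, Marcel Dekker, 2000.
11. B. Skaflestad, W. M. Wright, *The scaling and modified squaring method for matrix functions related to the exponential*, Appl. Numer. Math. 59 (2009), 783–799.
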